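\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\GG}{\mathbb G}
\newcommand{\R}{\mathbb R}
\newcommand{\uu}{\mathbf u}
\newcommand{\ee}{\mathbf e}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}

\title{Minimax inference from eigenvector empirical spectral distributions of Gaussian separable covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y=\Sigma^{1/2}X\Theta^{1/2}$ be a single $M\times N$ data matrix, where $X$ has i.i.d.\ standard Gaussian entries and the temporal covariance $\Theta$ is an arbitrary unknown positive-definite matrix. Xi, Yang and Yin proposed to examine the spatial covariance $\Sigma$ through the \emph{eigenvector empirical spectral distribution} (VESD) of $YY^*$. We ask whether this loses anything in the worst case over $\Theta$, and show that in several basic problems it does not. For all $M\ge2$ and $N\ge1$, an explicit function of the sample eigenvectors gives an exactly maximin test of $\Sigma\propto I$ against any given $\Sigma$. The VESD also gives an exactly minimax fixed-width confidence interval for the size of a spike with known direction. For an unknown diagonal $\Sigma$, we estimate all $M$ centered log-variances by a convex program that balances the mean ranks of the coordinate VESDs. If $N/M\to d\in(0,\infty)$, the total squared error is at most $6/(1-(1-d)_+^3)+o(1)$ with probability tending to one, uniformly in $\Sigma$ and $\Theta$, and no estimator achieves a smaller constant. This includes the case $N\ge M$, where the likelihood maximized over $\Theta$ does not depend on $\Sigma$. For $M=N$ and $\Theta=I$, our bound for the same estimator improves from $6$ to $3\pi^4/128\approx2.28$, compared with $2$ when $\Theta$ is known.
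\end{abstract}

\section{Introduction and main results}

Many data sets record $M$ variables at $N$ times, and the times cannot be treated as independent replicates. A standard model for such data is
\begin{equation}\label{model}
Y=\Sigma^{1/2}Z,\qquad Z:=X\Theta^{1/2},
\end{equation}
where the $M\times M$ spatial covariance $\Sigma$ and the $N\times N$ temporal covariance $\Theta$ are deterministic and positive definite. Throughout this paper $M\ge2$ and the entries of $X$ are i.i.d.\ real standard Gaussian. We observe one matrix $Y$, with law $\PP_{\Sigma,\Theta}$, and want to learn about $\Sigma$. Nothing is assumed about $\Theta$. In particular, a scalar factor of $\Sigma$ can be absorbed into $\Theta$.

Put $K:=M\wedge N$. Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $Q:=YY^*$, of which $K$ are positive, and let $\xi_1,\dots,\xi_M$ be orthonormal eigenvectors. The empirical spectral distribution (ESD) of $Q$ and its VESD at a unit vector $\uu\in\R^M$ are
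\[
F_Q(x)=\frac1M\sum_{k=1}^M\mathbf 1_{\{\lambda_k\le x\}},\qquad
F_{Q,\uu}(x)=\sum_{k=1}^M\langle\xi_k,\uu\rangle^2\,\mathbf 1_{\{\lambda_k\le x\}}.
\]
The VESD was used in \cite{Sil,BMP} to measure how close the eigenmatrix is to being Haar distributed. Its convergence rate was studied in \cite{XQB} and determined up to a factor $N^\epsilon$ by Xi, Yang and Yin \cite{XYY}. For later limit theorems and statistical uses, see \cite{Yang,LLW}.

In \cite[Section 2.2.2]{XYY} it is proposed to test $\Sigma\propto I$ in \eqref{model} by comparing the VESDs at different vectors, and simulations show that the coordinate VESDs reveal a weak diagonal pattern in $\Sigma$. The convergence theorem behind the proposal concerns the null hypothesis, and requires $\Theta$ to have a regular spectrum. This leads to our question: \emph{if $\Theta$ is arbitrary, how well can the VESDs detect and recover $\Sigma$, and can any other use of the data do better?}

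The earlier work on unrestricted $\Theta$ is largely negative. Efron \cite{Efron} showed how correlation along one axis of a data matrix imitates correlation along the other; see also \cite{Mur}. Hoff \cite{Hoff} studied tests invariant under $Y\mapsto YA$, $A\in GL_N$. They are trivial when $N\ge M$. When $N<M$ they see only the column space of $Y$, that is, the atoms of the VESDs at zero. Maximum likelihood has the same limitation. For diagonal $\Sigma$ it leads to Tyler's estimator \cite{Tyler,FM} if $N<M$, whereas for $N\ge M$ the likelihood maximized over $\Theta$ is constant or infinite. Other methods use structure, such as sparsity \cite{Zhou}, stationarity in time \cite{HKK}, or independence of the noise entries \cite{Landa}. For the related problem of detecting a shift in the mean of one sample, Robinson and Latimer \cite{RL} optimize over spectral shrinkers under a regularity assumption on the spectrum.

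There is also a classical route to minimax procedures. The Hunt--Stein theorem \cite[Section 8.5]{LR} applies to the triangular subgroup of $GL_N$, and reduces $Y$ to the Gram--Schmidt vectors of its first $K$ columns. The resulting procedures depend on the order of the columns, ignore all the other columns, and perform at every $\Theta$ as they do in the worst case. Our starting point is a deterministic inequality: \emph{the eigenvectors of $Q$ respond to $\Sigma$ at least as strongly as Gram--Schmidt vectors do} (Lemma \ref{compare}). This gives exact optimality of eigenvector procedures in every dimension. Together with a stability estimate for the VESD, it also gives the sharp constant for estimating all $M$ spatial variances at once.

\subsection{Main results}

Define the scores and their increments
\begin{equation}\label{scores}
a_k:=(M+N+1-2k)\mathbf 1_{\{k\le K\}},\qquad c_r:=a_r-a_{r+1}\quad(1\le r\le K).
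\end{equation}
Thus $c_r=2$ for $r<K$ and $c_K=|M-N|+1$. We have $\sum_ka_k=\sum_rrc_r=MN$ and $\sum_rc_r=M+N-1$.

A \emph{flag} is a chain $V=(V_1\subset\dots\subset V_K)$ of subspaces of $\R^M$ with $\dim V_r=r$. We write $V^0$ for a uniformly distributed flag. The eigenvector flag $V(Y)$ is given by $V_r(Y):=\operatorname{span}(\xi_1,\dots,\xi_r)$, with ties between eigenvalues resolved in any measurable way. Let $P_r$ be the orthogonal projection onto $V_r$, and put $W_r(V,\uu):=\langle\uu,P_r\uu\rangle$. We abbreviate $W_r(Y,\uu):=W_r(V(Y),\uu)$. When the positive eigenvalues are simple,
\[
W_r(Y,\uu)=1-F_{Q,\uu}(\lambda_r-),
\]
so the vector $W(Y,\uu)$ is the VESD read on the scale of ranks.

Write $A|_V$ for the compression of a symmetric matrix $A$ to a subspace $V$, and define
\begin{equation}\label{Ldef}
L_\Sigma(V):=(\det\Sigma)^{-N/2}\prod_{r=1}^K\big(\det\Sigma^{-1}|_{V_r}\big)^{-c_r/2}.
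\end{equation}

\begin{thm}[Exactly maximin tests]\label{thm_test}
In the model \eqref{model}, fix any $M\ge2$, $N\ge1$, $\alpha\in(0,1)$ and $\Sigma\not\propto I$. Choose $k_\alpha$ with $\PP(L_\Sigma(V^0)>k_\alpha)=\alpha$, and let $\phi^*:=\mathbf 1\{L_\Sigma(V(Y))>k_\alpha\}$. Then $\E_{I,\Theta}\phi^*=\alpha$ for every $\Theta$, and
\begin{equation}\label{maximin}
\inf_\Theta\E_{\Sigma,\Theta}\,\phi^*=\sup_\phi\inf_\Theta\E_{\Sigma,\Theta}\,\phi=\PP\big(L_\Sigma(\Sigma^{1/2}V^0)>k_\alpha\big).
\end{equation}
The supremum is over all tests $\phi(Y)\in[0,1]$ with $\sup_\Theta\E_{I,\Theta}\phi\le\alpha$.
\end{thm}

For a spike $\Sigma_b:=e^{b\uu\uu^*}=I+(e^b-1)\uu\uu^*$, the statistic \eqref{Ldef} depends only on $W=W(V,\uu)$, and equals
\begin{equation}\label{Lb}
L_b(W):=e^{-Nb/2}\prod_{r=1}^K\big(1-W_r+e^{-b}W_r\big)^{-c_r/2}.
\end{equation}
To estimate $b$ with a prescribed accuracy $h>0$, we remove a candidate spike from the data and examine the VESD again. Set
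\[
\Lambda(W):=\frac{L_h(W)}{L_{-h}(W)},\qquad
\hat b_h:=\sup\big\{t\in\R:\ \Lambda\big(W(\Sigma_t^{-1/2}Y,\uu)\big)\ge1\big\}.
\]

\begin{thm}[Exactly minimax intervals]\label{thm_int}
In the model \eqref{model}, fix any $M\ge2$, $N\ge1$, $h>0$ and a known unit vector $\uu$. Let $W^0:=W(V^0,\uu)$. Then
\[
\inf_{b,\Theta}\PP_{\Sigma_b,\Theta}\big(|\hat b_h-b|\le h\big)
=\sup_{\tilde b}\inf_{b,\Theta}\PP_{\Sigma_b,\Theta}\big(|\tilde b-b|\le h\big)
=\PP\big(L_{2h}(W^0)\vee L_{-2h}(W^0)\le1\big),
\]
where the supremum is over all estimators $\tilde b(Y)$.
\end{thm}

We now turn to an unknown diagonal $\Sigma$, the setting of the simulations in \cite{XYY}. For $t\in\R^M$ we always write $T:=\diag(t)$, and $\|t\|$ denotes the Euclidean norm. We normalize
\[
\Sigma=\diag(e^{b_1},\dots,e^{b_M}),\qquad b\in\R_0^M:=\Big\{t\in\R^M:\sum_it_i=0\Big\}.
\]
Our estimator is
\begin{equation}\label{est}
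\hat b\in\operatorname*{argmin}_{t\in\R^M_0}\ \sum_{k=1}^Ka_k\log\lambda_k\big(e^{-T/2}Qe^{-T/2}\big).
\end{equation}
The objective is convex, by \eqref{subgrad} below, and has no tuning parameter. For $N\ge M$ it equals $\sum_{k<l}\log(\lambda_k/\lambda_l)$ up to an additive constant. Where the positive eigenvalues are simple, its $i$-th partial derivative is $-S(e^{-T/2}Y,\ee_i)$, with
\[
S(Y,\uu):=\sum_ka_k\langle\xi_k,\uu\rangle^2=\int_{(0,\infty)}\big(N-M-1+2MF_Q\big)\,dF_{Q,\uu}.
\]
This is a Wilcoxon statistic comparing the VESD with the ESD. So \eqref{est} rescales the rows in order to balance the mean ranks of the $M$ coordinate VESDs.

Suppose that $N/M\to d\in(0,\infty)$. Since $\sum_{k\le r}(a_k-N)=r(M-r)$ for $r\le K$, summation by parts gives
\begin{equation}\label{JM}
\sum_{k=1}^M(a_k-N)^2=\sum_{r=1}^Kc_r\,r(M-r)=\sum_{1\le k<l\le M}(a_k-a_l)=:M^3J_M .
\end{equation}
The middle expression shows that
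\[
J_M\to J:=\frac{1-(1-d)_+^3}{3}.
\]
For $\kappa>0$, and with $\mu_1\ge\dots\ge\mu_M$ the eigenvalues of $ZZ^*=X\Theta X^*$, define
\begin{equation}\label{Gamma}
\Gamma_\kappa:=\frac1{M^2}\sum_{k\le K}\ \sum_{k<l\le M}\omega_{kl},\qquad
\omega_{kl}:=\frac{a_k-a_l}{M}\cdot\frac{e^\kappa\mu_k+\mu_l}{e^\kappa\mu_k-\mu_l}.
\end{equation}
By \eqref{JM}, we always have $\Gamma_\kappa\ge J_M$.

\begin{thm}[Recovery of all spatial variances]\label{thm_est}
Consider the model \eqref{model} with diagonal $\Sigma$, and let $M\to\infty$ with $N/M\to d\in(0,\infty)$.

(i) Fix $\kappa,\delta>0$. With probability tending to one, uniformly over all $b\in\R_0^M$ and all $\Theta$, the minimum in \eqref{est} is attained and every minimizer satisfies
\begin{equation}\label{upper}
\|\hat b-b\|^2\le\frac{2J}{\Gamma_\kappa^2}+\delta,\qquad \|\hat b-b\|_\infty\le\delta .
\end{equation}
In particular, $\sup_{b,\Theta}\PP_{\Sigma,\Theta}(\|\hat b-b\|^2>\rho)\to0$ for every $\rho>2/J$.

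(ii) For every $\rho<2/J$,
\[
\liminf_{M\to\infty}\ \inf_{\tilde b}\ \sup_{b,\Theta}\ \PP_{\Sigma,\Theta}\big(\|\tilde b-b\|^2>\rho\big)>0,
\]
where the infimum is over all estimators $\tilde b(Y)$.
\end{thm}

\begin{rem}
If $\Theta$ is known, the centered logarithms of the squared row norms of $Y\Theta^{-1/2}$ have total squared error tending to $2/d$. So in the worst case, ignorance of $\Theta$ reduces $N$ time points to about $MJ$. This number is $M/3$ whenever $N\ge M$.
\end{rem}

\begin{rem}
The value in \eqref{maximin} is what the Hunt--Stein theorem gives, and the scores \eqref{scores} are those of the James--Stein covariance estimator \cite{JS}. In covariance estimation, Stein and Dey and Srinivasan \cite{DS} improved that estimator by applying the same scores in the sample eigenbasis; see \cite{GH} for related results in the array normal model. The estimator $\hat b_h$ is modeled on Huber's minimax intervals \cite{Huber}, and \eqref{est} is a spectral analogue of Jaeckel's rank dispersion \cite{Jaeckel}. To our knowledge, the exact optimality of the eigenvector procedures and the results on \eqref{est} are new.
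\end{rem}

\begin{rem}
The level, power and coverage guarantees in Theorems \ref{thm_test} and \ref{thm_int} use only that $Z$ has rank $K$ and that $V(Z)$ is uniform. They therefore hold for any noise that is invariant under left rotations and has $K$ distinct positive singular values, with no moment assumption. We do not treat independent non-Gaussian entries, which \cite{XYY} allows under the null hypothesis. The upper bound in Theorem \ref{thm_est} is a bound in probability, and we do not claim that it is optimal at each fixed $\Theta$.
\end{rem}

Section \ref{sec_app} gives an example and two applications. In Section \ref{sec_exact} we prove the comparison inequality, Theorems \ref{thm_test} and \ref{thm_int}, and Theorem \ref{thm_est}(ii). Section \ref{sec_upper} contains the proof of Theorem \ref{thm_est}(i). The detection threshold stated in Section \ref{sec_app} is proved in the appendix.

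\section{Examples and applications}\label{sec_app}

\subsection{White temporal covariance}

An estimator based on the Gram--Schmidt flag has a law that does not depend on $\Theta$. By Theorem \ref{thm_est}(ii), for $M=N$ it cannot beat the constant $6$ uniformly in $b$, even when $\Theta=I$. The eigenvector estimator does much better there, without being told $\Theta$.

\begin{cor}
In the setting of Theorem \ref{thm_est}, let $M=N$ and $\Theta=I$. For every $\delta>0$, we have $\|\hat b-b\|^2\le3\pi^4/128+\delta$ with probability tending to one, uniformly in $b$.
\end{cor}

\begin{proof}
The ESD of $ZZ^*/M$ converges to the Mar\v cenko--Pastur law $F$ on $[0,4]$. The kernel in \eqref{Gamma} is bounded for fixed $\kappa$, so in probability
\[
\Gamma_\kappa\to\iint_{x>y}2\big(F(x)-F(y)\big)\frac{e^\kappa x+y}{e^\kappa x-y}\,dF(x)\,dF(y).
\]
We have $\mathrm{p.v.}\int(x-y)^{-1}dF(y)=1/2$ on $(0,4)$. Hence, as $\kappa\downarrow0$, the limit increases to $2\int(x-1)F(x)\,dF(x)$. Under the substitution $x=4\sin^2(\vartheta/2)$ we have $F=(\vartheta+\sin\vartheta)/\pi$, and this integral equals
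\[
\frac4{\pi^2}\int_0^\pi(\vartheta+\sin\vartheta)\sin^2\vartheta\,d\vartheta-1=\frac{16}{3\pi^2}.
\]
Now apply \eqref{upper} with $J=1/3$ and small $\kappa$.
\end{proof}

\subsection{Statistical applications}

In this subsection $N/M\to d\in(0,\infty)$.

\subsubsection{The Kolmogorov distance}
Let $\Sigma=\Sigma_b$ and $w:=W_r(Z,\uu)$. Lemma \ref{compare} and \eqref{phi} below give
\[
\sup_x|F_{Q,\uu}(x)-F_Q(x)|\ge(1-e^{-|b|})\,w(1-w)-|w-r/M|
\]
whenever the positive eigenvalues of $Q$ are simple. Under the null hypothesis the left side is $\max_r|W_r(V^0,\uu)-r/M|$. This is $O_{\PP}(M^{-1/2})$ by Kolmogorov's inequality for partial sums of $\chi^2_1$ variables. Taking $r=\lceil K/2\rceil$, we see that the Kolmogorov distance detects the spike whenever $\sqrt M|b|\to\infty$, uniformly over all $\Theta$. For a spike in a known direction, this proves the $M^{-1/2}$ sensitivity suggested in \cite{XYY}, with no regularity assumption.

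\subsubsection{Detection of an anomalous site}
Suppose that one site, whose location is unknown, has an inflated variance. Scanning the coordinate VESDs attains the sharp threshold.

\begin{thm}\label{thm_scan}
In the model \eqref{model} with $N/M\to d\in(0,\infty)$, fix $\beta>0$. Let $b=\beta\sqrt{(\log M)/M}$ and $\Sigma^{(i)}:=e^{b\ee_i\ee_i^*}$. For a test $\phi$, put
\[
\mathcal R(\phi):=\sup_\Theta\E_{I,\Theta}\phi+\max_i\sup_\Theta\E_{\Sigma^{(i)},\Theta}(1-\phi).
\]
If $\beta>2/\sqrt J$, the test that rejects when $\max_iL_b(W(Y,\ee_i))\ge M\log M$ has $\mathcal R\to0$. If $\beta<2/\sqrt J$, then $\inf_\phi\mathcal R(\phi)\to1$.
\end{thm}

For $N\ge M$ the threshold is $b=\sqrt{12(\log M)/M}$.

\section{Proof of Theorems \ref{thm_test}, \ref{thm_int} and \ref{thm_est}(ii)}\label{sec_exact}

\subsection{Comparison with the Gram--Schmidt flag}

For $b\in\R$ and $w\in[0,1]$, let $\varphi_b(w):=e^bw/(1-w+e^bw)$. The map $\varphi_b$ is increasing and $e^{|b|}$-Lipschitz, and
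\begin{equation}\label{phi}
\varphi_b\circ\varphi_{b'}=\varphi_{b+b'},\qquad
\operatorname{sgn}(b)\,\big(\varphi_b(w)-w\big)\ge(1-e^{-|b|})\,w(1-w).
\end{equation}
It acts on vectors coordinatewise. The following lemma is deterministic.

\begin{lem}\label{compare}
Let $Z$ be any $M\times N$ matrix of rank $K$, and let $Y=\Sigma^{1/2}Z$. For $r\le K$, however ties are resolved,
\begin{equation}\label{sandwich}
\det\Sigma|_{V_r(Z)}\le\prod_{k\le r}\frac{\lambda_k(YY^*)}{\lambda_k(ZZ^*)}\le\big(\det\Sigma^{-1}|_{V_r(Y)}\big)^{-1}.
\end{equation}
Consequently,
\begin{equation}\label{dom}
L_\Sigma(V(Y))\ge L_\Sigma\big(\Sigma^{1/2}V(Z)\big).
\end{equation}
If $\Sigma=\Sigma_b$, then $W(\Sigma^{1/2}V,\uu)=\varphi_b(W(V,\uu))$ for every flag $V$, and
\begin{equation}\label{domW}
W_r(Y,\uu)\ge\varphi_b(W_r(Z,\uu))\ \text{ if }b>0,\qquad
W_r(Y,\uu)\le\varphi_b(W_r(Z,\uu))\ \text{ if }b<0.
\end{equation}
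\end{lem}

\begin{proof}
Compress $Y^*Y=Z^*\Sigma Z$ to the span of the $r$ right singular vectors of $Z$ corresponding to $V_r(Z)$. The determinant of the compression is $\det\Sigma|_{V_r(Z)}\prod_{k\le r}\lambda_k(ZZ^*)$. By Cauchy interlacing it is at most $\prod_{k\le r}\lambda_k(YY^*)$. This is the first inequality in \eqref{sandwich}. The second is the first one applied to $Z=\Sigma^{-1/2}Y$.

If the columns of $O$ are an orthonormal basis of a subspace $V_r$, then those of $\Sigma^{1/2}O$ are a basis of $\Sigma^{1/2}V_r$. Hence
\begin{equation}\label{dual}
\det\Sigma^{-1}|_{\Sigma^{1/2}V_r}=\frac{\det(O^*O)}{\det(O^*\Sigma O)}=\big(\det\Sigma|_{V_r}\big)^{-1}.
\end{equation}
So \eqref{sandwich} gives $\det\Sigma^{-1}|_{V_r(Y)}\le\det\Sigma^{-1}|_{\Sigma^{1/2}V_r(Z)}$, and \eqref{dom} follows because $c_r>0$. The last two claims follow from \eqref{dual} and this inequality, since $\det\Sigma_b^{\pm1}|_{V_r}=1+(e^{\pm b}-1)W_r$.
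\end{proof}

Let $\GG_\Sigma$ be the law of $\Sigma^{1/2}V^0$. It is also the law of the flag spanned by the successive columns of $\Sigma^{1/2}X$. The next two lemmas are classical in substance, and we include their short proofs.

\begin{lem}\label{density}
We have $d\GG_\Sigma/d\GG_I=L_\Sigma$.
\end{lem}

\begin{proof}
Put $\Delta_r:=\det\Sigma^{-1}|_{V_r}$ and $\Delta_0:=1$. Given $V_1,\dots,V_{r-1}$, the space $V_r$ is determined by the direction $v$ of the projection of the $r$-th column onto $V_{r-1}^\perp$. This projection is Gaussian with covariance $C:=\Sigma|_{V_{r-1}^\perp}$. So the direction has density $(\det C)^{-1/2}\langle v,C^{-1}v\rangle^{-(M-r+1)/2}$ with respect to the uniform law.

The matrix $C^{-1}$ is the Schur complement of $\Sigma^{-1}|_{V_{r-1}}$ in $\Sigma^{-1}$. Hence $\det C=\Delta_{r-1}\det\Sigma$ and $\langle v,C^{-1}v\rangle=\Delta_r/\Delta_{r-1}$. The product of the conditional densities is
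\[
(\det\Sigma)^{-K/2}\,\Delta_K^{-(M-K+1)/2}\prod_{r<K}\Delta_r^{-1}.
\]
This is \eqref{Ldef}; when $K=M$, use $\Delta_M=1/\det\Sigma$.
\end{proof}

\begin{lem}[Hunt--Stein reduction]\label{reduce}
For fixed $M$ and $N$ there are priors $\pi_n$ on $\Theta$, and Markov kernels $\mathcal K_n$ from flags to matrices, such that for every $\Sigma$,
\[
\Big\|\int\PP_{\Sigma,\Theta}\,\pi_n(d\Theta)-\mathcal K_n\GG_\Sigma\Big\|_{\rm TV}\to0\qquad(n\to\infty).
\]
\end{lem}

\begin{proof}
The group $\mathcal U$ of invertible upper triangular $N\times N$ matrices is solvable and $\sigma$-compact. It therefore has Reiter's property \cite{BM}: there are probability measures $\nu_n$ on $\mathcal U$ with $\|\delta_U*\nu_n-\nu_n\|_{\rm TV}\to0$ for each $U\in\mathcal U$. Let $U_n\sim\nu_n$ be independent of $X$, and let $\pi_n$ be the law of $U_n^*U_n$. The mixture in the statement is the law of $\Sigma^{1/2}XU_n$.

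For a flag $V$, choose measurably an $M\times N$ matrix $O(V)$ whose first $K$ columns are an orthonormal basis adapted to $V$ and whose other columns vanish. By Gram--Schmidt, $\Sigma^{1/2}X=O(V)U$ with $V\sim\GG_\Sigma$ and a random $U\in\mathcal U$. Conditioning on $X$, we see that the laws of $O(V)UU_n$ and $O(V)U_n$ differ by at most $\E\|\delta_U*\nu_n-\nu_n\|_{\rm TV}$, which tends to zero. Let $\mathcal K_n$ send $V$ to $O(V)U_n$.
\end{proof}

By dominated convergence, Lemma \ref{reduce} has the following consequence for any bounded loss and any prior on $\Sigma$: the maximal risk over $(\Sigma,\Theta)$ of a procedure based on $Y$ is at least the Bayes risk in the \emph{flag model} $\{\GG_\Sigma\}$.

\subsection{Exact optimality}

The matrix $Z$ in \eqref{model} is invariant in law under left rotations, and almost surely has $K$ distinct positive singular values. So $V(Z)$ is uniform for every $\Theta$.

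\begin{proof}[Proof of Theorem \ref{thm_test}]
The function $L_\Sigma$ is real analytic on the connected flag manifold. It is not constant, because $V_1$ is not uniform under $\GG_\Sigma$. Hence $L_\Sigma(V^0)$ has no atoms, $k_\alpha$ exists, and $\phi^*$ has size $\alpha$ for every $\Theta$. Call the right side of \eqref{maximin} $p^*$. By \eqref{dom}, the power of $\phi^*$ is at least $p^*$ for every $\Theta$.

Conversely, let $\phi$ have level $\alpha$. Composing it with $\mathcal K_n$ gives a test in the flag model with size at most $\alpha+o(1)$ and power at least $\inf_\Theta\E_{\Sigma,\Theta}\phi-o(1)$. By Lemma \ref{density} and the Neyman--Pearson lemma, this power is at most $p^*+o(1)$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_int}]
The function $\Lambda$ is strictly increasing in each $W_r$. From \eqref{Lb},
\begin{equation}\label{cocycle}
L_b(\varphi_{-t}W)=\frac{L_{b+t}(W)}{L_t(W)},\qquad\text{and so}\qquad
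\Lambda(\varphi_{-t}W)=\frac{L_{t+h}(W)}{L_{t-h}(W)}.
\end{equation}
Almost surely $0<W_r<1$ for all $r\le K$ with $r<M$. Then $\log L_t(W)$ is strictly concave in $t$ and tends to $-\infty$ as $t\to\pm\infty$. So $\Lambda(\varphi_{-t}W)$ is strictly decreasing in $t$, and equals $1$ at a unique point $t=\Psi(W)$. By \eqref{phi}, $\Psi(\varphi_bW)=\Psi(W)+b$. By \eqref{cocycle}, the last probability in the theorem equals $p^*:=\PP(|\Psi(W^0)|\le h)$.

Let $Y=\Sigma_b^{1/2}Z$, realize $W^0$ as $W(Z,\uu)$, and write $t=b+x$. Then $\Sigma_t^{-1/2}Y=\Sigma_{-x}^{1/2}Z$. If $x>\max(\Psi(W^0),0)$, then \eqref{domW} gives
\[
\Lambda\big(W(\Sigma_t^{-1/2}Y,\uu)\big)\le\Lambda(\varphi_{-x}W^0)<1.
\]
If $x<\min(\Psi(W^0),0)$, both inequalities are reversed. Thus $|\hat b_h-b|\le|\Psi(W^0)|$ almost surely, and the coverage of $\hat b_h$ is at least $p^*$.

For the converse, give $b$ the uniform prior on $[-n,n]$, $n>2h$, in the flag model. The posterior density is proportional to $L_b(W)$ on this interval. So the Bayes estimator is $\Psi(W)$ clipped to $[-n+h,n-h]$. For $|b|<n-2h$ the clipping does not affect coverage. Under $\GG_{\Sigma_b}$ we may write $W=\varphi_bW^0$, so this coverage is $p^*$. The Bayes coverage is therefore at most $p^*+2h/n$. Apply Lemma \ref{reduce} and let $n\to\infty$.
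\end{proof}

\subsection{The uniform flag and the lower bound}

From now on $N/M\to d$, and constants may depend on $d$. We realize the uniform flag by the columns $\xi_k$ of a Haar orthogonal matrix, and put $P_r:=\sum_{k\le r}\xi_k\xi_k^*$ for $0\le r\le M$. Define $g\in\R^M_0$ by
\[
g_i:=\sum_{r\le K}c_r(P_r)_{ii}-N=\sum_{k=1}^M(a_k-N)\langle\xi_k,\ee_i\rangle^2 .
\]

\begin{lem}\label{haar}
(a) With probability tending to one, $\max_{r,i,j}|(P_r)_{ij}-\delta_{ij}r/M|\le M^{-1/3}$.

(b) We have $M^{-2}\|g\|^2\to2J$ in $L^2$.

(c) For any deterministic sequences $r,r'\in\{0,\dots,M\}$,
\[
\sup_{t\in\R_0^M,\ \|t\|=1}\Big|\tr(TP_rTP_{r'})-\frac{rr'}{M^2}\Big|\to0\quad\text{in probability}.
\]
\end{lem}

\begin{proof}
Concentration on the sphere gives $\PP(|\langle\uu,P_r\uu\rangle-r/M|>x)\le2e^{-cMx^2}$ for each unit vector $\uu$. Polarization and a union bound give (a). The same tail bound shows that $\sqrt M((P_r)_{ij}-\delta_{ij}r/M)$ has uniformly bounded moments of each order. By Minkowski's inequality, so does $g_i/\sqrt M$.

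The first four rows of the Haar matrix can be written as $(GG^*)^{-1/2}G$, where $G$ is a $4\times M$ standard Gaussian matrix with columns $G_k$. Let $w_k$ be bounded deterministic weights with $\sum_kw_k=0$. Since $GG^*/M\to I$, the upper left $4\times4$ block of $\sqrt M\sum_kw_k\xi_k\xi_k^*$ is
\begin{equation}\label{clt}
M^{-1/2}\sum_kw_k(G_kG_k^*-I)+o_{\PP}(1).
\end{equation}
The entries of $G_kG_k^*$ at different positions $i\le j$ are uncorrelated. So the central limit theorem makes the corresponding entries of \eqref{clt} asymptotically independent, jointly for finitely many choices of weights whose covariances converge.

Take $w_k=(a_k-N)/M$. By \eqref{JM}, $(g_1,g_2)/\sqrt M$ converges to two independent $\mathcal N(0,2J)$ variables, together with all moments. Exchangeability of the $g_i$ gives (b).

For (c) we use a fourth moment argument, as for kernel matrices in \cite{EK}. Passing to subsequences, assume that $r/M$ and $r'/M$ converge. Let $m_0:=\E(P_r)_{12}(P_{r'})_{12}=O(M^{-1})$. Let $H$ have zero diagonal and entries $H_{ij}:=(P_r)_{ij}(P_{r'})_{ij}-m_0$ for $i\ne j$. For a unit vector $t\in\R_0^M$,
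\[
\tr(TP_rTP_{r'})=\sum_i(P_r)_{ii}(P_{r'})_{ii}\,t_i^2-m_0+\langle t,Ht\rangle .
\]
By (a), it remains to show that $\|H\|\to0$ in probability. The terms of $\tr H^4$ with a repeated index contribute $O(M^3\cdot M^{-4})$ in expectation. Hence
\[
\E\tr H^4=M^4\,\E\,H_{12}H_{23}H_{34}H_{41}+O(M^{-1}).
\]
Apply \eqref{clt} with the weights $\mathbf 1_{\{k\le r\}}-r/M$ and $\mathbf 1_{\{k\le r'\}}-r'/M$. The four variables $MH_{12},\dots,MH_{41}$ converge, with all moments, to independent centered variables. So $\E\tr H^4\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_est}(ii)]
Consider the flag model with parameter $b\in\R_0^M$. By \eqref{Ldef}, its score at $b=0$ is $g/2$. By permutation symmetry, the Fisher information at $0$ is $\mathcal I$ times the identity of $\R^M_0$, where
\[
\mathcal I=\frac{\E\|g\|^2}{4(M-1)}=\frac{MJ}2(1+o(1))
\]
by Lemma \ref{haar}(b). Translating the parameter by $t$ amounts to applying the bijection $V\mapsto e^{T/2}V$. So the information is the same at every $b$.

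Fix $A>0$ and put $\ell:=A/\sqrt M$. Let the coordinates of $b$ in an orthonormal basis of $\R_0^M$ be independent, with density $\ell^{-1}\cos^2(\pi x/2\ell)$ on $[-\ell,\ell]$. This density has Fisher information $\pi^2/\ell^2$. By the van Trees inequality \cite{GL}, every estimator of a coordinate has Bayes mean squared error at least $(\mathcal I+\pi^2/\ell^2)^{-1}$, even if the other coordinates are revealed. The total Bayes risk is therefore at least $\rho'-o(1)$, where $\rho':=(J/2+\pi^2/A^2)^{-1}$. Choose $A$ so large that $\rho'>\rho$; we may assume $\rho>0$.

The prior is supported in the ball $\|b\|\le A$. Projecting $\tilde b$ onto this ball does not increase the error, and makes the loss at most $4A^2$. Lemma \ref{reduce} now gives
\[
\rho+4A^2\sup_{b,\Theta}\PP_{\Sigma,\Theta}\big(\|\tilde b-b\|^2>\rho\big)\ge\rho'-o(1),
\]
uniformly in $\tilde b$.
\end{proof}

\section{Proof of Theorem \ref{thm_est}(i)}\label{sec_upper}

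For $t\in\R^M$ let $Q_t:=e^{T/2}ZZ^*e^{T/2}$, and let $P_r(t)$ be the projection onto $V_r(e^{T/2}Z)$. Define
\[
\Phi(t):=\sum_{k\le K}a_k\log\lambda_k(Q_t)-N\sum_it_i,\qquad
g_i(t):=\sum_{r\le K}c_rP_r(t)_{ii}-N .
\]
The function $\Phi$ does not change when a constant is added to all coordinates. The errors $b-\hat b$ are exactly the minimizers of $\Phi$ on $\R_0^M$, so $b$ plays no further role.

For a symmetric matrix $B$ we have $\log\det e^B|_{V}\ge\tr B|_V$, by Jensen's inequality in an eigenbasis of $e^B|_V$. Combine this with the first inequality in \eqref{sandwich}, and sum with the weights $c_r$. We obtain
\begin{equation}\label{subgrad}
\Phi(t')\ge\Phi(t)+\langle g(t),t'-t\rangle\qquad\text{for all }t,t'\in\R^M.
\end{equation}
In particular $\Phi$ is convex.

\subsection{Sketch of the proof}

By Lemma \ref{haar}(b), the gradient at the origin has norm about $M\sqrt{2J}$. We will show that $\Phi$ has curvature at least about $M\Gamma_\kappa$ along rays from the origin, in a region where $\|t\|$ is bounded and $\|t\|_\infty$ is small. The ratio of these two quantities is the bound in \eqref{upper}. Franks and Moitra \cite{FM} analyze Tyler's estimator by this general scheme.

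There are two difficulties. The curvature involves the eigenvectors of $Q_t$, where $t$ depends on the data and no spectral gap is available. Also, $ZZ^*$ may have an arbitrary condition number. We show that the eigenvalues cannot form a macroscopic cluster on the logarithmic scale, whatever $\Theta$ is. This implies that the VESD at $\ee_i$ hardly moves as long as $t_i$ is small, even if some other coordinates of $t$ are of order one. That stability gives the curvature bound. Combined with \eqref{domW}, it also rules out a minimizer with a large coordinate.

\subsection{Stability of the VESD}

\begin{lem}\label{cluster}
Let $n_\eta$ be the largest number of the points $s_k:=\log\mu_k$, $k\le K$, in an interval of length $\eta$. For every $\Theta$,
\[
\E\,(n_\eta^3-n_\eta)\le\tfrac32\,\eta\,KMN .
\]
\end{lem}

\begin{proof}
Let $\zeta_k$ be the right singular vectors of $Z$, and put $q_k:=\mu_k\langle\zeta_k,\Theta^{-1}\zeta_k\rangle$. Then $q_k\ge0$ and $\sum_kq_k=\tr XX^*$. By the Jacobian of the singular value decomposition \cite{Chikuse}, the conditional density of $s_1>\dots>s_K$ given $(\zeta_k)$ is
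\[
p(s)\propto\prod_{k<l}(\mu_k-\mu_l)\prod_k\mu_k^{(|M-N|+1)/2}e^{-q_k/2}.
\]
Hence
\[
2\,\partial_k\log p=M\vee N+\sum_{l\ne k}\coth\frac{s_k-s_l}2-q_k .
\]
The density vanishes where two of the $s_k$ coincide and decays exponentially at infinity, so the right side has mean zero. Multiply it by $K+1-2k$ and sum over $k\le K$. This gives
\[
2\,\E\sum_{k<l\le K}(l-k)\coth\frac{s_k-s_l}2=\E\sum_k(K+1-2k)q_k\le KMN .
\]
If $n$ consecutive points lie in an interval of length $\eta$, their pairs contribute at least $(2/\eta)(n^3-n)/6$ to the sum on the left.
\end{proof}

\begin{lem}\label{stable}
For all $A,\delta>0$ there is $\epsilon>0$ such that the following holds for all large $M$, uniformly in $\Theta$, with probability at least $1-\delta$. For every $t\in\R^M$ with $\|t\|\le A$, every $i$ with $|t_i|\le\epsilon$, and every $r\le K$,
\[
\big\|\big(P_r(t)-P_r(0)\big)\ee_i\big\|\le\delta .
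\]
\end{lem}

\begin{proof}
Choose $\sigma>0$ with $8\sigma+3\sqrt\sigma\le\delta$. By Lemma \ref{cluster} and Markov's inequality, we can fix $\eta>0$ such that $n_{4\eta}\le\sigma^2M$ with probability at least $1-\delta/2$ for large $M$. We work on the intersection of this event with the event in Lemma \ref{haar}(a). The rest of the argument is deterministic.

For $x>0$ put $R_t:=x(x+Q_t)^{-1}$, so that $0\le R_t\le1$. We have
\[
Q_0-Q_t=(1-e^{T/2})Q_0+Q_t(e^{-T/2}-1).
\]
The resolvent identity therefore gives
\[
R_t-R_0=R_t(1-e^{T/2})(1-R_0)+(1-R_t)(e^{-T/2}-1)R_0 .
\]
Hence $\|(R_t-R_0)v\|\le C_A(\|Tv\|+\|TR_0v\|)$ for every vector $v$.

For each integer $m\ge0$, the matrix $1-R_0^m$ is a combination of the $P_r(0)$ with nonnegative coefficients of sum at most one. So the off-diagonal entries of $R_0^m$ are at most $M^{-1/3}$ in absolute value, and $\|TR_0^m\ee_i\|\le|t_i|+AM^{-1/3}$. Using $R_t^n-R_0^n=\sum_{m<n}R_t^{n-1-m}(R_t-R_0)R_0^m$, we get
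\[
\|(R_t^n-R_0^n)\ee_i\|\le C_A\,n\,(|t_i|+M^{-1/3}).
\]
A continuous function $f(y)$ on $[0,\infty]$ is a uniform limit of polynomials in $(1+y)^{-1}$. Thus, uniformly in $x>0$,
\begin{equation}\label{fstable}
\big\|\big(f(Q_t/x)-f(Q_0/x)\big)\ee_i\big\|\le\sigma+C_{f,\sigma,A}\,(|t_i|+M^{-1/3}).
\end{equation}

Fix continuous functions $f_1,f_2:[0,\infty]\to[0,1]$ as follows. The function $f_1$ agrees with $\mathbf 1_{[1,\infty]}$ outside $[e^{-\eta},e^\eta]$. The function $f_2$ equals $1$ on $[e^{-\eta},e^\eta]$ and vanishes outside $[e^{-2\eta},e^{2\eta}]$. Choose $\epsilon$ so that, for both functions, the right side of \eqref{fstable} is at most $2\sigma$ when $|t_i|\le\epsilon$ and $M$ is large.

Now take $x=\lambda_r(Q_t)$, and let $r'$ be the number of eigenvalues of $Q_0$ that are at least $x$. Working in the eigenbases of $Q_t$ and $Q_0$, we see that
\[
\|(P_r(t)-f_1(Q_t/x))\ee_i\|\le\|f_2(Q_t/x)\ee_i\|,\qquad
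\|(P_{r'}(0)-f_1(Q_0/x))\ee_i\|\le\|f_2(Q_0/x)\ee_i\|.
\]
On our event, $\|f_2(Q_0/x)\ee_i\|^2\le\sigma^2+2M^{-1/3}\le4\sigma^2$. Together with \eqref{fstable}, this gives
\[
\|(P_r(t)-P_{r'}(0))\ee_i\|\le8\sigma\qquad\text{whenever }|t_i|\le\epsilon .
\]
At most $A^2/\epsilon^2$ indices have $|t_i|>\epsilon$. Taking traces, we find $|r-r'|\le8\sigma M+A^2/\epsilon^2$. By Lemma \ref{haar}(a), $\|(P_{r'}(0)-P_r(0))\ee_i\|^2\le9\sigma$ for large $M$. The triangle inequality finishes the proof.
\end{proof}

\subsection{Curvature and localization of the minimizer}

Fix $\kappa>0$ and a small $\delta>0$, and put $A:=2\sqrt{2/J}$. Write $\osc t:=\max_it_i-\min_it_i$. For a constant $\epsilon\le\kappa\wedge\delta$ chosen below, let
\[
\mathcal C:=\{t\in\R_0^M:\ \|t\|\le A,\ \osc t\le\epsilon\}.
\]
This set is compact and convex, and $\|t\|_\infty\le\epsilon$ on it.

\medskip\noindent\emph{Step 1: curvature along rays.}
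Let $t\in\mathcal C$ and $\psi(\tau):=\Phi(\tau t)$ for $0\le\tau\le1$. The discriminant of the $K$ positive eigenvalues of $Q_{\tau t}$ is analytic in $\tau$ and nonzero at $\tau=0$. So these eigenvalues are simple except at finitely many $\tau$.

At the remaining $\tau$, write $\lambda_k,\xi_k$ for the eigenvalues and eigenvectors of $Q_{\tau t}$, and put $T_{kl}:=\langle\xi_k,T\xi_l\rangle$. In this basis $\partial_\tau Q_{\tau t}$ has entries $(\lambda_k+\lambda_l)T_{kl}/2$. First order perturbation theory gives $\partial_\tau\log\lambda_k=T_{kk}$ for $k\le K$, and
\[
\partial_\tau P_r(\tau t)=\sum_{k\le r<l}\frac{\lambda_k+\lambda_l}{2(\lambda_k-\lambda_l)}\,T_{kl}\,(\xi_k\xi_l^*+\xi_l\xi_k^*).
\]
Since $\psi'(\tau)=\sum_rc_r\tr TP_r(\tau t)$, it follows that
\begin{equation}\label{hess}
\psi''(\tau)=\sum_{k\le K}\sum_{l>k}(a_k-a_l)\frac{\lambda_k+\lambda_l}{\lambda_k-\lambda_l}\,T_{kl}^2\ \ge\ M\sum_{k\le K}\sum_{l>k}\omega_{kl}T_{kl}^2 .
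\end{equation}
For the inequality we used $\lambda_l/\lambda_k\ge e^{-\osc t}\mu_l/\mu_k$, which follows from the min-max principle.

Split $\{1,\dots,K\}$ into consecutive blocks $I_1,\dots,I_m$ whose sizes differ by at most one. If $K<M$, add the block $I_{m+1}:=\{K+1,\dots,M\}$. For $p<q$ let $\underline\omega_{pq}$ be the minimum of $\omega_{kl}$ over $I_p\times I_q$. We claim that
\begin{equation}\label{blocks}
M^{-2}\sum_{p<q}\underline\omega_{pq}|I_p||I_q|\ge\Gamma_\kappa-C_\kappa/m .
\end{equation}
Indeed, both factors of $\omega_{kl}$ in \eqref{Gamma} are bounded by $C_\kappa$. The first varies by $O(1/m)$ on each rectangle $I_p\times I_q$. The second equals $1$ for $l>K$, and in general increases with $k$ and decreases with $l$. So its oscillations on the rectangles with $p<q\le m$ and a fixed value of $p+q$ add up to at most $C_\kappa$. There are at most $2m$ such values, and each rectangle contains $O(M^2/m^2)$ pairs. Finally, the pairs $k<l$ inside a single block $I_p$, $p\le m$, contribute at most $C_\kappa/m$ to $\Gamma_\kappa$. This proves \eqref{blocks}. Fix $m$ with $C_\kappa/m\le\delta/3$.

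Let $\Pi_p(\tau):=\sum_{k\in I_p}\xi_k\xi_k^*$. Then
\[
\sum_{k\in I_p,\,l\in I_q}T_{kl}^2=\tr\big(\Pi_p(\tau)T\,\Pi_q(\tau)T\big).
\]
Apply Lemma \ref{stable} with an accuracy $\delta_1\le\delta$, and take $\epsilon$ no larger than the value it provides. Since $T$ is diagonal, the lemma bounds the Hilbert--Schmidt norm of $(\Pi_p(\tau)-\Pi_p(0))T$ by $2\delta_1\|t\|$. So the trace above differs from its value at $\tau=0$ by at most $4\delta_1\|t\|^2$. By Lemma \ref{haar}(c), that value is $(|I_p||I_q|/M^2+o_{\PP}(1))\|t\|^2$, uniformly in $t$. Choose $\delta_1$ small in terms of $m$, $\kappa$ and $\delta$. Then \eqref{hess} and \eqref{blocks} show that, with probability at least $1-\delta-o(1)$,
\begin{equation}\label{curv}
\psi''(\tau)\ge M(\Gamma_\kappa-\delta)\|t\|^2
\end{equation}
for every $t\in\mathcal C$ and all but finitely many $\tau\in[0,1]$.

\medskip\noindent\emph{Step 2: the Euclidean bound.}
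Let $t$ be any minimizer of $\Phi$ on $\mathcal C$. Then $\psi'(1-)\le0$, while $\psi'(0)=\langle g(0),t\rangle$. Since $\psi$ is convex, the jumps of $\psi'$ are nonnegative. Integrating \eqref{curv} gives $M(\Gamma_\kappa-\delta)\|t\|^2\le\|g(0)\|\,\|t\|$. By Lemma \ref{haar}(b) and $\Gamma_\kappa\ge J_M$, outside a further event of probability $o(1)$,
\begin{equation}\label{l2}
\|t\|\le\frac{\sqrt{2J}+\delta}{\Gamma_\kappa-\delta}<A,
\end{equation}
provided that $\delta$ is small and $M$ is large.

\medskip\noindent\emph{Step 3: no coordinate is large.}
Suppose that this minimizer has $\osc t=\epsilon$. Then $|t_i|\ge\epsilon/2$ for some $i$. Assume $t_i\ge\epsilon/2$; the other case is symmetric. Let $t'$ and $t''$ be obtained from $t$ by replacing $t_i$ with $0$ and with $\epsilon/4$, respectively.

Apply Lemma \ref{stable} a second time, with an accuracy $\delta_2\le\delta$ that is small compared with $\epsilon$. The lemma covers the pair $(t',i)$ however small $\delta_2$ is, because $t'_i=0$. With Lemma \ref{haar}(a), it gives $|P_r(t')_{ii}-r/M|\le2\delta_2$ for all $r\le K$. Now \eqref{domW}, \eqref{phi} and \eqref{JM} imply
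\[
g_i(t'')\ge\sum_rc_r\Big(\varphi_{\epsilon/4}\big(P_r(t')_{ii}\big)-\frac rM\Big)\ge(1-e^{-\epsilon/4})MJ_M-CM\delta_2>0 .
\]
By \eqref{subgrad}, $\Phi(t)\ge\Phi(t'')+g_i(t'')(t_i-\epsilon/4)>\Phi(t'')$. But $\|t''\|\le\|t\|$ and $\osc t''\le\osc t$. So subtracting its mean from $t''$ gives a point of $\mathcal C$ with a smaller value of $\Phi$, a contradiction.

\medskip\noindent\emph{Conclusion.}
With probability at least $1-2\delta-o(1)$, uniformly in $\Theta$, every minimizer of $\Phi$ on $\mathcal C$ lies in the interior of $\mathcal C$ relative to $\R_0^M$. By convexity it is a global minimizer. No global minimizer lies outside $\mathcal C$, since the segment joining the two would contain a minimizer on the boundary of $\mathcal C$. So every global minimizer satisfies \eqref{l2} and $\|t\|_\infty\le\delta$. As $\Gamma_\kappa\ge J_M$, the bound \eqref{l2} implies $\|t\|^2\le2J/\Gamma_\kappa^2+C\delta$. Since $\delta$ is arbitrary, Theorem \ref{thm_est}(i) follows. \qed

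\appendix
\section{Proof of Theorem \ref{thm_scan}}

Write $L^{(i)}(V):=L_b(W(V,\ee_i))$ and $W^0:=W(V^0,\ee_i)$. By Lemma \ref{compare} and \eqref{cocycle}, the law of $L^{(i)}$ under $\GG_{\Sigma^{(i)}}$ is that of $L_b(\varphi_bW^0)=1/L_{-b}(W^0)$. A Taylor expansion gives
\[
-\log L_{-b}(W^0)=\frac b2\,g_i+\frac{b^2}4\sum_rc_rW_r^0(1-W_r^0)+O(Mb^3).
\]
By Lemma \ref{haar} and \eqref{JM}, $g_i=O_{\PP}(\sqrt M)$ and the sum is $M(J+o_{\PP}(1))$. Therefore
\begin{equation}\label{loglik}
\frac{\log L^{(i)}}{\log M}\to\frac{\beta^2J}4\qquad\text{in probability under }\GG_{\Sigma^{(i)}}.
\end{equation}

Let $\beta^2J>4$. Under the null hypothesis each $L^{(i)}(V(Y))$ has mean one. By Markov's inequality and a union bound, the test has size at most $1/\log M$. By \eqref{dom} and \eqref{loglik}, its power tends to one uniformly in $i$ and $\Theta$.

Let $\beta^2J<4$, and write $\E_0$ for expectation under $\GG_I$. Suppose that $V_r$ is the column space of an $M\times r$ matrix with rows $y_1^*,\dots,y_M^*$. Then
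\[
W_r(V,\ee_j)=\Big\langle y_j,\Big(\sum_ky_ky_k^*\Big)^{-1}y_j\Big\rangle .
\]
For $j\ne i$, this does not increase when $y_i$ is multiplied by $e^{b/2}>1$. Since $L_b$ is increasing in each $W_r$, Lemma \ref{density} gives
\[
\E_0L^{(i)}L^{(j)}=\E\,L^{(j)}\big((\Sigma^{(i)})^{1/2}V^0\big)\le\E_0L^{(j)}=1\qquad(i\ne j).
\]
Put $\tilde L^{(i)}:=L^{(i)}\mathbf 1\{L^{(i)}\le M/\log M\}$. By \eqref{loglik}, $\E_0\tilde L^{(i)}\to1$. By the last display,
\[
\E_0\Big(\frac1M\sum_i\tilde L^{(i)}\Big)^2\le1+\frac1{\log M}.
\]
So $M^{-1}\sum_i\tilde L^{(i)}\to1$ in $L^2$, and hence $M^{-1}\sum_iL^{(i)}\to1$ in $L^1$. This means that the total variation distance between $M^{-1}\sum_i\GG_{\Sigma^{(i)}}$ and $\GG_I$ tends to zero. Lemma \ref{reduce} gives $\inf_\phi\mathcal R(\phi)\ge1-o(1)$, and a constant test has $\mathcal R=1$. \qed

\end{document}
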